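# Causal Learning from Risk Invariance Alone Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal outcome model has the same prediction risk in all environments that preserve the outcome's noise level. Wang, Hu, Bühlmann and Guo turned this principle into a polynomial-time method, NegDRO, assuming that the environments differ by additive interventions. We ask what the principle costs on its own, when covariate mechanisms and hidden confounding may change freely. We keep one consequence of their assumptions: the discrepancy between the risks of the $m$ environments is at least $\lambda$ times the squared distance to the causal model in $\mathbb R^p$. We prove three results. (i) Although gradient descent can be trapped, the causal model can be computed to accuracy $\epsilon$ in time $p^{O(\lambda^{-2}\log m)}\,\mathrm{polylog}(1/\epsilon)$. (ii) With $n$ samples per environment, the same algorithm attains the minimax rate $\lambda^{-1/2}n^{-1/4}+\lambda^{-1}\sqrt{p/n}$, up to a factor $\sqrt{\log m}$. (iii) Under the randomized Gap Exponential Time Hypothesis, the exponent $\lambda^{-2}\log m$ is optimal up to a constant. Under the same hypothesis, replacing the square in the growth condition by any larger power forces time exponential in $p$.

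## 1 Introduction

Data from several environments can separate the causes of an outcome from variables that merely predict it. One useful signature of the causal model is that it predicts equally well everywhere. Wang et al. (2024) enforce this equality through negative weighted distributionally robust optimization (NegDRO). For environments with risks $R_1,\dots,R_m$ and average risk $\bar R$, their objective is
$$\Phi_\gamma(b)=\max_e\{R_e(b)-\bar R(b)\}+\frac{\bar R(b)}{1+\gamma m}.$$
Under additive interventions and a heterogeneity condition, they show that all its stationary points approach the causal model as $\gamma\to\infty$. Equality of risks survives many other changes of environment, but this landscape does not.

**Example 1.** Let $Y\sim N(0,1)$ be sales, and let $X=\alpha_eY+\text{noise}$ be the online activity that sales generate in market $e$. The causal coefficient of $X$ is $0$. In four markets, take $\alpha_e=\frac12,-\frac12,\frac18,-\frac18$ and $\mathbb E X^2=3,1,2,2$. Then $\bar R(b)=1+2b^2$, and the differences $R_e-\bar R$ are $\pm(b^2-b)$ and $\pm b/4$. Their maximum is at least $b^2/5$, so equal risks identify the causal model. However, this maximum has left slope $-\frac12$ and right slope $\frac14$ at $b=\frac34$. Hence $\frac34$ is a strict local minimizer of $\Phi_\gamma$ for every $\gamma>\frac54$.

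### 1.1 Problem Formulations and Gaps

In environment $e\in[m]$, we observe $n$ independent copies of $(Y^e,X^e)\in\mathbb R^{1+p}$, where
$$Y^e=(\beta^*)^\top X^e+\varepsilon^e,\qquad \mathbb E(\varepsilon^e)^2=\sigma^2 .\tag{1}$$
This is the risk-invariance principle. Additive interventions also force the vector $\mathbb E[X^e\varepsilon^e]$ to be the same in all environments. That second invariance can fail when the outcome's effect on a covariate changes, as in Example 1. It also fails in the hidden-confounder experiment of Wang et al., where the strength of confounding varies with the environment. This raises two questions.

- *(Q1)* **Computation:** How much time is needed to find $\beta^*$ from equality of risks alone?
- *(Q2)* **Estimation:** How accurately does equality of risks determine $\beta^*$ from finite samples?

### 1.2 Results and Contributions

We answer both questions under a quadratic growth condition with constant $\lambda$, which the assumptions of Wang et al. imply with the same $\lambda$.

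1. We give an algorithm that halves its error bound at each stage, at a cost of $p^{O(\lambda^{-2}\log m)}$ semidefinite programs per stage (Theorems 1 and 2). The target accuracy does not enter the exponent.
2. We show that its statistical error is minimax optimal for every fixed $m\ge4$ (Theorem 3).
3. We prove a matching conditional lower bound on the running time, and show that quadratic growth is the boundary between quasi-polynomial and exponential time (Theorem 4).

For fixed small $\lambda$, the problem therefore has intermediate complexity. It has no polynomial-time algorithm under randomized Gap-ETH, and it is not NP-hard unless NP has randomized quasi-polynomial algorithms.

### 1.3 Related Literature

**Causal Invariance Learning.** Peters et al. (2016) introduced invariant causal prediction, and Krueger et al. (2021) proposed equalizing risks. Causal Dantzig (Rothenhäusler et al., 2019) uses the invariance of $\mathbb E[X^e\varepsilon^e]$, which we drop. Gu et al. (2025) prove that finding a subset of covariates with invariant regression coefficients is NP-hard for two environments. Zhou et al. (2026) derive a computational gap for invariant subspaces from a sparse-recovery hypothesis. Neither hardness result concerns equality of risks.

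**Systems of Quadratic Equations.** Exact methods solve $m$ quadratic equations in time $p^{O(m)}$ (Grigoriev and Pasechnik, 2005). There are quasi-polynomial additive approximations for polynomials of bounded range (Bernasconi et al., 2026), and dimension-free rounding for the related pure-state consistency problem (Gay et al., 2026). An approximation scheme with a power of $1/\epsilon$ in its exponent does not settle *(Q1)*, since at the statistical accuracy its time is exponential in a power of $n$.

**Algorithmic Tools.** We use Gaussian rounding of semidefinite relaxations (Nemirovski et al., 1999), the idea of shrinking a relaxation's covariance before rounding (Barak et al., 2017), the matrix multiplicative weights potential (Arora and Kale, 2007), and restarted random walks (Schöning, 1999). The new step handles equations whose linear coefficients are arbitrarily large, which permits repeated rescaling.

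**Fine-grained Hardness.** Grouping $N$ Boolean variables into blocks of size about $\sqrt N$ is a standard route to quasi-polynomial lower bounds (Aaronson et al., 2014). Random isolation of a solution is due to Valiant and Vazirani (1986), with an exponential-time version by Calabro et al. (2008). We need the isolated solution to be stable as well, and adapt random binning from source coding (Slepian and Wolf, 1973; Cover, 1975) for this purpose.

### 1.4 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive constants that may change between occurrences, and $\lesssim$ hides an absolute constant. Bounds are stated for $p,m\ge2$. Semidefinite programs are solved only to a stated accuracy. As usual, we suppress the rounding of matrix functions and random draws to polynomially many bits.

### 1.5 Organization

Section 2 states the identification condition. Section 3 gives the algorithm and its statistical analysis. Section 4 gives the computational lower bounds. All proofs are in the appendices.

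## 2 Risk Invariance and the Causal Identification Condition

Let $R_e(b)=\mathbb E(Y^e-b^\top X^e)^2$, and define
$$f_e=R_e-\bar R,\qquad V(b)=\max_e|f_e(b)|.$$
Put $\Sigma_e=\mathbb E[X^eX^{e\top}]$ and $v_e=\mathbb E[X^e\varepsilon^e]$, and let bars denote averages over environments. With $u=b-\beta^*$, model (1) gives
$$f_e(b)=-2(v_e-\bar v)^\top u+u^\top(\Sigma_e-\bar\Sigma)u.\tag{2}$$

**Condition 1 (Heterogeneity).** Model (1) holds, and for some $\lambda\in(0,1]$,
$$V(b)\ge\lambda\|b-\beta^*\|^2\quad\text{for all }b\in\mathbb R^p.$$

**Condition 2 (Normalization).** We have $\|\beta^*\|\le1$. Each vector $(Y^e,X^e)$ has second-moment matrix $M_e\preceq I$ and sub-Gaussian norm at most $2$.

Under additive interventions, the linear term in (2) vanishes. Wang et al. assume that $\sum_ew_e(\Sigma_e-\bar\Sigma)\succeq\lambda I$ for a probability vector $w$, which then implies Condition 1. In that regime, homogeneity and compactness also show that Condition 1 holds for some $\lambda>0$ exactly when $\beta^*$ is the only model with equal risks.

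Wang et al. prove that their matrix condition is necessary when each environment perturbs a single coordinate. In general it is necessary up to logarithmically many directions.

**Proposition 1.** *Assume Conditions 1 and 2, and let $k=\lceil C\lambda^{-2}\log m\rceil$. There is $w$ with $\|w\|_1\le1$ such that $\sum_ew_e(\Sigma_e-\bar\Sigma)$ has fewer than $k$ eigenvalues below $\lambda/2$.*

The main freedom that Condition 1 adds thus lies in the linear terms of (2).

## 3 Causal Invariance Learning in Quasi-Polynomial Time

### 3.1 Quadratic Equations with Large Linear Terms

Suppose that $\beta^*$ lies within distance $r$ of a known point $b_0$. To halve $r$, we would approximately solve the equations $f_e(b_0+rx)/r^2=0$. Their quadratic coefficients stay bounded as $r\to0$, but their linear coefficients can grow like $1/r$.

We therefore consider polynomials
$$g_j(x)=x^\top A_jx+a_j^\top x+c_j,\qquad j\in[m],$$
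with $A_j$ symmetric, $\|A_j\|\le1$, and no bound on $a_j$ or $c_j$. At a solution $x^*$, the affine part $a_j^\top x^*+c_j$ equals $-\operatorname{tr}(A_jx^*x^{*\top})$. It is thus a bounded linear function of the matrix $x^*x^{*\top}$, and such functions can be learned with an entropy budget of order $\log p$, whatever the size of $a_j$.

Fix a tolerance $\tau\in(0,1]$ and set $\eta=c_0\tau/\sqrt{\log m}$, where $c_0$ is a small absolute constant. The algorithm maintains a vector $z$ and a symmetric matrix $H$. It uses $z$ as a guess for $x^*$, and
$$\rho=\frac{\exp H}{1+\operatorname{tr}\exp H}$$
as a guess for $x^*x^{*\top}$. These guesses are tested by affine functions that we call *probes*:
$$\phi_v(x)=v^\top(x-z)\quad(\|v\|=1),\qquad \phi_j(x)=-a_j^\top x-c_j-\operatorname{tr}(A_j\rho)\quad(j\in[m]).$$

Let $\mathcal G$ be the set of Gaussian laws $G$ on $\mathbb R^p$, possibly degenerate, with $\mathbb E_G\|x\|^2\le1$. Let $\mathcal Q$ be the convex hull of the polynomials $\pm g_j-\eta$ and $\phi^2-16\eta^2$, over all $j$ and all probes $\phi$. Consider the game
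$$\min_{G\in\mathcal G}\max_{q\in\mathcal Q}\mathbb E_G\,q.\tag{3}$$
Parametrize $G$ by its first two moments. Parametrize $q$ by $3m$ nonnegative weights and a positive semidefinite matrix for the probes $\phi_v$, with weights and trace summing to one. Then (3) is a bi-affine game on two compact convex sets with semidefinite descriptions, and it can be solved approximately in polynomial time. Diagonalizing the matrix writes $q$ as a finite convex combination.

**Algorithm 1.** Start from $z=0$ and $H=0$. Repeat the following at most $J=\lceil\eta^{-2}\log(2p+2)\rceil+1$ times.

1. Compute a pair $(G,q)$ with duality gap at most $\eta^2$ in (3).
2. If $\max_{q'\in\mathcal Q}\mathbb E_Gq'\le\eta^2$, return a sample from $G$.
3. Otherwise, draw a probe with probability proportional to its weight in $q$, aborting if there is none. Independently draw $s$ uniformly from $\{-\eta,\eta\}$. For a probe $\phi_v$, set $z\leftarrow z+sv$. For a probe $\phi_j$, set $H\leftarrow H+sA_j$.

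**Theorem 1.** *Suppose that $\max_j|g_j(x^*)|\le\eta$ for some $\|x^*\|\le1$. With probability at least $\frac14(2p+2)^{-1/\eta^2}$, Algorithm 1 returns $x$ with $\max_j|g_j(x)|\le\tau$.*

Success can be checked by evaluating the $g_j$, so independent repetitions amplify this probability.

### 3.2 Algorithm Design

Let $\hat f_e$ and $\hat V$ be the empirical versions of $f_e$ and $V$.

**Algorithm 2.** The inputs are $\lambda$, a number of stages $T$, and a confidence parameter $t\ge1$. Set $\tau=\lambda/32$ and $b_0=0$. For $k=0,\dots,T-1$:

1. Put $r_k=2^{-k}$ and $g_e(x)=\hat f_e(b_k+r_kx)/(2r_k^2)$.
2. Run Algorithm 1 independently $\lceil4(2p+2)^{1/\eta^2}(t+\log T)\rceil$ times.
3. If some output satisfies $\max_e|g_e(x)|\le\tau$, set $b_{k+1}=b_k+r_kx$. Otherwise, stop.

Return the last iterate as $\hat b$.

**Theorem 2.** *Assume Conditions 1 and 2. Let $L=t+\log m$ and $n\ge C(p+L)/\lambda^2$. With probability at least $1-2\exp(-t)$,*
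$$\|\hat b-\beta^*\|\lesssim 2^{-T}+\frac1{\sqrt\lambda}\Big(\frac{L\log m}{n}\Big)^{1/4}+\frac1\lambda\sqrt{\frac{p+L}{n}}.$$
*Given the exact matrices $M_e$, the error is at most $2^{-T}$ with probability at least $1-\exp(-t)$. Once the second-moment matrices are available, the running time is $p^{O(\lambda^{-2}\log m)}\,\mathrm{poly}(T,t)$.*

### 3.3 Optimality of the Statistical Rate

**Theorem 3.** *Let $m\ge4$, $\lambda\le1/16$ and $n\ge p/\lambda^2$. For every estimator $\tilde b$, there are Gaussian environments satisfying Conditions 1 and 2 under which, with probability at least $1/4$,*
$$\|\tilde b-\beta^*\|\ge c\Big(\lambda^{-1/2}n^{-1/4}+\lambda^{-1}\sqrt{p/n}\Big).$$

For fixed $m$, Theorem 2 improves the sampling error $\lambda^{-1/2}(p/n)^{1/4}$ of Wang et al., and it applies to a larger class. They ask whether $n^{-1/4}$ can be improved to $n^{-1/2}$. Theorem 3 shows that any such improvement must use more than risk invariance and quadratic growth.

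## 4 Computational Limits: The Importance of Additive Interventions

### 4.1 A Matching Lower Bound

We use the following standard hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Randomized Gap-ETH.** There are constants $\delta,\theta,C>0$ for which no randomized algorithm solves the following problem in time $O(2^{\delta N})$ with error probability at most $1/3$. Given a 3-CNF formula with $N$ variables and at most $CN$ clauses, decide whether it is satisfiable or every assignment violates more than a $\theta$ fraction of its clauses.

**Theorem 4.** *Assume randomized Gap-ETH. There is $c>0$ such that the following hold for every fixed $\lambda\in(0,c]$. Algorithms receive the exact rational covariance matrices of centered Gaussian environments satisfying (1) and Condition 2, and must succeed with probability $2/3$.*

*(a) Under Condition 1, no algorithm achieves $\|\hat b-\beta^*\|\le1/p$ in time $\mathrm{poly}(p,m)\,p^{c\lambda^{-2}\log m}$.*

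*(b) Fix $\nu>0$ and weaken the growth condition to*
$$V(b)\ge\lambda\min\{\|b-\beta^*\|^2,\|b-\beta^*\|^{2+\nu}\}.$$
*Then no algorithm achieves every requested accuracy $\epsilon$ in time $\mathrm{poly}(m,1/\epsilon)\,2^{cp}$.*

Gaussian samples can be simulated from covariance matrices. Part (a) therefore also rules out polynomial-time estimators with error $\mathrm{poly}(p,m)\,n^{-a}$, for every $a>0$.

In the hard instances, $V=\Phi_\infty$, and one environment has $\Sigma_e-\bar\Sigma=I/30$. They thus satisfy the matrix condition of Wang et al. Moreover, $\varepsilon^e$ has the same Gaussian law in every environment. The hardness comes from the changing confounding.

### 4.2 Proof Sketch of Theorem 4

**Step-1: Isolation.** We write a formula as a sparse linear system in $N$ Boolean variables and split these into $D$ blocks of length $B$. Randomly restricting each block's values leaves one solution, with the property that changing $d$ blocks creates a residual of order at least $Bd$.

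**Step-2: Encoding.** Each allowed value of a block becomes a covariate, so $\log p\lesssim B+\log D$. Each environment tests a signed sum of $D$ residuals. Using $2^{O(D/\ell)}D^2$ sign patterns gives Condition 1 with $\lambda\asymp\ell^{-1/2}$.

**Step-3: Balancing.** For $B\asymp D/\ell$, we get $\lambda^{-2}\log m\log p\lesssim N$. A faster learner would then contradict Gap-ETH.

## 5 Conclusion

Under quadratic growth, equality of risks suffices to learn the causal model at the minimax rate, up to a factor $\sqrt{\log m}$. Assuming randomized Gap-ETH, the time required is $p^{\Theta(\lambda^{-2}\log m)}$. These are worst-case statements. Algorithm 2 has large constants and is not proposed as a practical replacement for gradient descent. It remains open whether the factor $\sqrt{\log m}$ is needed.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Preparation

**Lemma 1.** *Let $A_1,\dots,A_m$ be symmetric with norm at most one. Let $\xi\sim N(0,\Gamma)$, where $\operatorname{tr}\Gamma\le1$, $\Gamma\preceq\vartheta^2I$ and $\vartheta^2\log m\le1$. With probability at least $3/4$,*
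$$\max_j|\xi^\top A_j\xi-\operatorname{tr}(A_j\Gamma)|\le C\vartheta\sqrt{\log m}.$$

*Proof.* The matrix $\Gamma^{1/2}A_j\Gamma^{1/2}$ has Frobenius norm at most $\vartheta$ and spectral norm at most $\vartheta^2$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), a deviation larger than $x$ has probability at most $2\exp(-c\min\{x^2,x\}/\vartheta^2)$. Take a union bound. ∎

Write a quadratic polynomial as $f(b)=(1,-b^\top)F(1,-b^\top)^\top$ with $F$ symmetric. We call $F$ its matrix.

**Lemma 2.** *Let $f_1,\dots,f_m$ be quadratic polynomials that sum to zero, have matrices with $\|F_e\|\le1/4$, and vanish at a point $\beta^*$ of the unit ball. Then the environments $N(0,\frac12I+F_e)$ satisfy (1) and Condition 2, and $R_e-\bar R=f_e$.*

*Proof.* The covariance matrices lie between $I/4$ and $3I/4$, and $R_e(b)=\frac12(1+\|b\|^2)+f_e(b)$. Hence $\varepsilon^e=Y^e-(\beta^*)^\top X^e$ has the same Gaussian law for every $e$. ∎

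In these environments, $X^e$ is a vector multiple of $\varepsilon^e$ plus independent noise. They are thus structural equation models with one hidden confounder whose loadings vary.

### A.2 Proof of Proposition 1

We may assume $k\le p$. Put $A_e=\Sigma_e-\bar\Sigma$. Letting $u$ tend to infinity along a ray in (2), Condition 1 gives $\max_e|u^\top A_eu|\ge\lambda\|u\|^2$ for all $u$.

Let $0\preceq\Gamma\preceq I/k$ have trace one. Apply Lemma 1 to $A_1,\dots,A_m$ and $I$. It yields a vector $\xi$ with $\|\xi\|^2\ge3/4$ and $|\xi^\top A_e\xi-\operatorname{tr}(A_e\Gamma)|\le\lambda/4$ for all $e$. Hence $\max_e|\operatorname{tr}(A_e\Gamma)|\ge\lambda/2$.

By the minimax theorem, a single $w$ with $\|w\|_1\le1$ satisfies $\operatorname{tr}(\sum_ew_eA_e\Gamma)\ge\lambda/2$ for all such $\Gamma$. So the $k$ smallest eigenvalues of $\sum_ew_eA_e$ average at least $\lambda/2$, and the $k$-th smallest is at least $\lambda/2$. ∎

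### A.3 Proof of Theorem 1

**Step-1: A potential.** Define
$$\Psi(z,H)=\tfrac12\|z-x^*\|^2+\log(1+\operatorname{tr}\exp H)-x^{*\top}Hx^*.$$
It is nonnegative because $x^{*\top}Hx^*\le\max\{0,\lambda_{\max}(H)\}$. Initially, $\Psi\le\frac12+\log(p+1)\le\log(2p+2)$.

Apply the Golden–Thompson inequality $\operatorname{tr}\exp(U+U')\le\operatorname{tr}(\exp U\exp U')$ to $U=H\oplus0$ and $U'=sA_j\oplus0$. It gives
$$\frac{1+\operatorname{tr}\exp(H+sA_j)}{1+\operatorname{tr}\exp H}\le\mathbb E\exp(sZ)$$
for a random variable $Z\in[-1,1]$ with mean $\operatorname{tr}(A_j\rho)$. By Hoeffding's lemma, the logarithm of the right side is at most $s\operatorname{tr}(A_j\rho)+s^2/2$. Thus either kind of update changes $\Psi$ to a value
$$\Psi'\le\Psi-s\,d_\phi+\eta^2/2,\tag{4}$$
where
$$d_{\phi_v}=\phi_v(x^*),\qquad d_{\phi_j}=x^{*\top}A_jx^*-\operatorname{tr}(A_j\rho)=\phi_j(x^*)+g_j(x^*).$$

**Step-2: Progress in a round that does not return.** In such a round, the bound on the duality gap gives $\min_{G'\in\mathcal G}\mathbb E_{G'}q>0$. The point mass at $x^*$ belongs to $\mathcal G$, so $q(x^*)>0$. Since $\pm g_j(x^*)-\eta\le0$, the probes have positive total weight in $q$, and the sampled probe satisfies $\mathbb E\,\phi(x^*)^2>16\eta^2$. As $|d_\phi-\phi(x^*)|\le\eta$, Minkowski's inequality gives $\mathbb E\,d_\phi^2\ge9\eta^2$.

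Let $W=\exp(-\Psi/\eta^2)\le1$. By (4), conditionally on the current state,
$$\mathbb E\,W'\ge W\exp(-\tfrac12)\,\mathbb E\cosh(d_\phi/\eta)\ge\tfrac{11}2\exp(-\tfrac12)\,W\ge\exp(1)\,W.$$

**Step-3: The probability of returning.** Let $\pi_i$ be the probability of returning after exactly $i$ updates. Let $w_i$ be the expectation of $W$ after $i$ updates, counting zero if the run has returned earlier. Step-2 and $W\le1$ give $w_{i+1}\ge\exp(1)(w_i-\pi_i)$. Telescoping,
$$\sum_{i<J}\pi_i\ge\sum_{i<J}\exp(-i)\pi_i\ge w_0-\exp(-J)w_J\ge\tfrac12(2p+2)^{-1/\eta^2}.$$

**Step-4: Rounding.** Suppose that the run returns a sample from $G=N(\mu,\Gamma)$. Then $|\mathbb E_Gg_j|\le2\eta$ for all $j$, and $\mathbb E_G\phi^2\le17\eta^2$ for all probes. Variances are at most second moments, so
$$\Gamma\preceq17\eta^2I,\qquad a_j^\top\Gamma a_j\le17\eta^2.$$
Writing $x=\mu+\xi$, we have
$$g_j(x)-\mathbb E_Gg_j=(2A_j\mu+a_j)^\top\xi+\{\xi^\top A_j\xi-\operatorname{tr}(A_j\Gamma)\}.$$
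Since $\|\mu\|\le1$, the first term is Gaussian with standard deviation at most $3\sqrt{17}\,\eta$. Lemma 1 controls the second. With probability at least $1/2$, therefore, $\max_j|g_j(x)|\le C\eta\sqrt{\log m}$. This is at most $\tau$ when $c_0$ is small. ∎

### A.4 Proof of Theorem 2

**Step-1: Empirical growth.** Let $F_e$ and $\hat F_e$ be the matrices of $f_e$ and $\hat f_e$. Apply Bernstein's inequality to squared linear forms in $(Y^e,X^e)$, once at $(1,-\beta^*)$ and once over a $\frac14$-net of the unit sphere. With probability at least $1-\exp(-t)$, for all $e$,
$$|\hat f_e(\beta^*)|\le\delta_0:=C\sqrt{L/n},\qquad\|\hat F_e-F_e\|\le\delta_1:=C\sqrt{(p+L)/n}.$$
We work on this event. The sample size assumption gives $\delta_1\le\lambda/4$. With $u=b-\beta^*$ and $\delta_2=\delta_0+9\delta_1^2/\lambda$,
$$|\hat f_e(b)-f_e(b)|\le\delta_0+3\delta_1\|u\|+\delta_1\|u\|^2\le\delta_2+\tfrac\lambda2\|u\|^2.$$
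Condition 1 now gives $\|u\|^2\le2(\hat V(b)+\delta_2)/\lambda$. Every iterate $b_k$ with $k\ge1$ satisfies $\hat V(b_k)\le2\tau r_{k-1}^2=\lambda r_k^2/4$. Hence
$$\|b_k-\beta^*\|^2\le r_k^2/2+2\delta_2/\lambda.\tag{5}$$

**Step-2: Each stage succeeds above the noise level.** Put $r_*^2=\max\{4\delta_2/\lambda,\delta_0/\eta\}$. Suppose that stage $k$ is reached and $r_k\ge r_*$. Then $x^*=(\beta^*-b_k)/r_k$ lies in the unit ball, by (5) for $k\ge1$ and by Condition 2 for $k=0$. Also, $|g_e(x^*)|\le\delta_0/(2r_k^2)\le\eta$, and the quadratic part of $g_e$ has norm at most $(1+\delta_1)/2\le1$. By Theorem 1, the stage fails with probability at most $\exp(-t)/T$.

**Step-3: Conclusion.** Except with probability $\exp(-t)$, the last iterate $b_k$ has $k=T$ or $r_k<r_*$. By (5), or Condition 2 if $k=0$, its error is at most $2^{-T}+2r_*$. Substituting $\eta=c_0\lambda/(32\sqrt{\log m})$ gives the stated bound. With exact moments, $r_*=0$.

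Each stage solves $p^{O(\lambda^{-2}\log m)}(t+\log T)$ instances of (3). The coefficients of the $g_e$ have magnitude $O(4^T)$, so each instance takes time polynomial in $p,m,T$ and $1/\lambda$. ∎

### A.5 Proof of Theorem 3

It suffices to prove the bound for each term separately. We use Lemma 2, with $f_e=0$ in environments not mentioned. For centered Gaussians with covariances $M,M'$ between $I/4$ and $3I/4$, the Kullback–Leibler divergence is at most $C\|M-M'\|_F^2$.

**The first term.** Let $0<r\le1$ and $q_\pm(b)=\|b\|^2\pm2rb_1$, where $b_1$ is the first coordinate. Let $\beta$ be $0$ or $(r,0,\dots,0)$. Use the four polynomials
$$\pm\lambda\{q_+(b)-q_+(\beta)\},\qquad\pm\lambda\{q_-(b)-q_-(\beta)\}.$$
Their matrices have norm at most $4\lambda\le1/4$. With $u=b-\beta$,
$$V(b)=\lambda\Big(\big|\|u\|^2+2\beta^\top u\big|+2r|u_1|\Big)\ge\lambda\|u\|^2.$$
The two models differ only in the variance of $Y^e$, by at most $3\lambda r^2$, in four environments. Their total divergence is at most $Cn\lambda^2r^4$. Le Cam's two-point bound with $r=c\lambda^{-1/2}n^{-1/4}$ proves the claim.

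**The second term.** Use $f_{1,2}(b)=\pm\lambda\|b-\beta\|^2$ with $\|\beta\|\le r\le1$. Any two such models have total divergence at most $Cn\lambda^2r^2$. The ball of radius $r$ contains $4^p$ points at mutual distance at least $r/4$. Fano's inequality with $r=c\lambda^{-1}\sqrt{p/n}$ proves the claim. ∎

## Appendix B. Proof of Theorem 4

### B.1 Preparation

The degree reduction of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable in a 3-CNF formula. It preserves satisfiability, linear size and a constant gap. Next, replace each clause by the equation "the sum of its literals, minus two fresh Boolean variables, equals one."

Gap-ETH thus gives constants $\delta,\theta,\Delta>0$ for which the following problem has no randomized $O(2^{\delta N})$-time algorithm. We are given $y\in\mathbb Z^K$ and $P\in\{0,\pm1\}^{K\times N}$ with $K\le N$. Each row of $P$ has between one and five nonzero entries, and each column has at most $\Delta$. We must distinguish two cases:

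- **Yes:** $Pa=y$ for some $a\in\{0,1\}^N$.
- **No:** $\|Pa-y\|_1>\theta N$ for all $a\in\{0,1\}^N$.

After halving $\delta$ and $\theta$, we may pad with unused variables and assume $N=BD$ for the block length $B$ chosen below. Write $a=(a_1,\dots,a_D)$ with $a_i\in\{0,1\}^B$. Let $d(a,a')$ be the number of blocks in which $a$ and $a'$ differ.

### B.2 Isolating a Stable Solution

**Lemma 3.** *For every $\kappa>0$ there are $c_\kappa>0$ and $B_0$ with the following property. For $B\ge B_0$, a randomized procedure with running time $2^{O(B)}\mathrm{poly}(N)$ outputs $y'\in\mathbb Z^K$ and a product set $\mathcal A=\prod_i\mathcal A_i$, where $\mathcal A_i\subseteq\{0,1\}^B$. In the Yes case, with probability at least $2^{-\kappa N}$, some $a^*\in\mathcal A$ satisfies*
$$Pa^*=y',\qquad\|y'-y\|_1\le\kappa N,\qquad\|Pa-y'\|_1\ge c_\kappa B\,d(a,a^*)\quad\text{for all }a\in\mathcal A.\tag{6}$$

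*Proof.* Let $\alpha\le\min\{\kappa,1/3\}$ be the reciprocal of an integer. Choose $B_0$ so that, for $B\ge B_0$,
$$D+1\le\alpha^3N,\qquad\binom{N+2D}{D}\le\{3(B+2)\}^D\le2^{\alpha N}.$$

**Step-1: Choosing a level.** For $0\le j\le\alpha^{-3}$, let $S_j=\{a:\|Pa-y\|_1\le j\alpha^4N\}$. These sets are nested, nonempty, and of size at most $2^N$. So some $j<\alpha^{-3}$ has $|S_{j+1}|\le2^{\alpha^3N}|S_j|$. Put $S=S_j$ and $S'=S_{j+1}$.

**Step-2: Typical points.** Let $Q$ be the uniform law on $S'$, and let $q_i(a)=Q(a_i\mid a_1,\dots,a_{i-1})$. For $I\subseteq[D]$, let $n_I(a)$ count the points of $S'$ that agree with $a$ outside $I$. Since $Q(a)n_I(a)$ is the marginal probability $Q(a_{I^c})$,
$$\mathbb E_Q\Big[n_I(a)\prod_{i\in I}q_i(a)\Big]=\sum_{a_{I^c}}Q(a_{I^c})\sum_{a_I:\,a\in S'}\ \prod_{i\in I}q_i(a)\le1.$$
Here the inner sum is at most one, as is seen by summing over the blocks in decreasing order.

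Call $a$ *typical* if $n_I(a)\prod_{i\in I}q_i(a)\le2^{2\alpha^3N}$ for all $I$. By Markov's inequality, the other points have total mass at most $2^{D-2\alpha^3N}\le Q(S)/2$.

Define the *profile* of $a$ by $h_i=\lceil\log_2(1/q_i(a))\rceil$. Then $\sum_ih_i\le\log_2|S'|+D\le N+D$. There are at most $2^{\alpha N}$ nonnegative integer vectors with sum at most $N+D$. So a set $S''$ of typical points of $S$ shares one profile $h$ and satisfies
$$|S''|\ge\tfrac12\,2^{-\alpha N-\alpha^3N}|S'|.$$
The procedure guesses $h$ uniformly among these vectors. It is right with probability at least $2^{-\alpha N}$.

**Step-3: Random restriction.** The procedure puts each string into $\mathcal A_i$ independently with probability $2^{-h_i-\lceil\alpha B\rceil}$. A point $a\in S''$ then lies in $\mathcal A$ with probability at least $2^{-\alpha N-2D}/|S'|$. Given this event, the expected number of points of $S'\cap\mathcal A$ at distance at least $\alpha D$ from $a$ is at most
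$$\sum_{|I|\ge\alpha D}n_I(a)\,2^{-\alpha B|I|}\prod_{i\in I}q_i(a)\le2^{D+2\alpha^3N-\alpha^2N}\le\tfrac12.$$

Call $a\in S''\cap\mathcal A$ *isolated* if there is no such point. The expected number of isolated points is at least $\frac14\,2^{-2\alpha N-\alpha^3N-2D}$. Any two isolated points are at distance less than $\alpha D$, so there are never more than $2^{D+\alpha N}$ of them. Hence an isolated point $a^*$ exists with probability at least
$$\tfrac14\,2^{-3\alpha N-\alpha^3N-3D}\ge2^{-4\alpha N}.$$

**Step-4: Stability at small distances.** Call $a\in\mathcal A$ *cheap* if $\|P(a-a^*)\|_1\le\alpha^4B\,d(a,a^*)$. A cheap point belongs to $S'$, so its distance from $a^*$ is less than $\alpha D$. Choose a cheap point $a^\circ$ at maximal distance from $a^*$, and let $I^\circ$ be the set of blocks where they differ.

No cheap point $a\ne a^*$ agrees with $a^*$ on $I^\circ$. Otherwise $a+a^\circ-a^*$ would belong to $\mathcal A$, would be cheap by the triangle inequality, and would be farther from $a^*$ than $a^\circ$.

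The procedure guesses $I^\circ$ and the blocks $a^*_i$ for $i\in I^\circ$, and replaces those sets $\mathcal A_i$ by $\{a_i^*\}$. This guess is right with probability at least $2^{-D-\alpha N}$. It also guesses $y'=Pa^*$ among the $2^{O(\alpha\log(1/\alpha))N}$ integer vectors with $\|y'-y\|_1\le\alpha N$.

If all these events occur, (6) holds with $c_\kappa=\alpha^4$. Their joint probability is at least $2^{-O(\alpha\log(1/\alpha))N}$, which exceeds $2^{-\kappa N}$ for small $\alpha$. ∎

### B.3 A Small Family of Sign Vectors

The next lemma is a weak form of known estimates for random polytopes (Giannopoulos and Hartzoulaki, 2002).

**Lemma 4.** *Let $\ell\in[D]$, and let $\mathcal S$ consist of $4D^2\,11^{\lceil D/\ell\rceil}$ independent uniform vectors in $\{\pm1\}^D$. With probability at least $1/2$,*
$$\max_{s\in\mathcal S}s^\top r\ge\frac{\|r\|_1}{4\sqrt\ell}\quad\text{for all }r\in\mathbb R^D.$$

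*Proof.* Fix $r$ with $\|r\|_1=1$. Split the coordinates into $\lceil D/\ell\rceil$ groups of size at most $\ell$. For each group $I$, the Paley–Zygmund inequality and symmetry give $s_I^\top r_I\ge\|r_I\|/2\ge\|r_I\|_1/(2\sqrt\ell)$ with probability at least $3/32>1/11$. So $s^\top r\ge1/(2\sqrt\ell)$ with probability at least $11^{-\lceil D/\ell\rceil}$. All draws miss this event with probability at most $\exp(-4D^2)$. Take a union bound over a $1/(4\sqrt\ell)$-net of the $\ell_1$-sphere of size at most $(1+8\sqrt\ell)^D\le\exp(3D^2)$. ∎

### B.4 Constructing the Environments

Assume (6) and the conclusion of Lemma 4, and add the all-ones vector to $\mathcal S$. Let $p=\sum_i|\mathcal A_i|$, so that $D\le p\le2^BD$. Write $x\in\mathbb R^p$ in blocks $x_i=(x_{iw})_{w\in\mathcal A_i}$. For $a\in\mathcal A$, let $x(a)$ be the vector whose $i$-th block is the indicator of $a_i$. Define $\bar a(x)\in\mathbb R^N$ by $\bar a(x)_i=\sum_wx_{iw}^2\,w$.

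We use three kinds of *residual maps* $r:\mathbb R^p\to\mathbb R^D$.

1. **Mass.** Put $r_i(x)=\|x_i\|^2-1$.
2. **Boolean values.** Put $r_i(x)=\sum_w\chi(w)(x_{iw}^2-x_{iw})$. There is one map for each $\chi$ in a four-wise independent family of sign functions on $\{0,1\}^B$. Taking one output bit of each polynomial of degree at most three over $\mathbb F_{2^B}$ gives such a family, of size $2^{4B}$.
3. **Equations.** Each row of $P$ touches at most five blocks, and each block is touched by at most $\Delta B$ rows. Greedy coloring splits the rows into at most $5\Delta B$ classes, within which rows touch disjoint sets of blocks. For each class, $r(x)$ lists the corresponding entries of $P\bar a(x)-y'$, padded with zeros to length $D$.

All these maps vanish at $x(a^*)$. Let $\mathcal R(x)=\max_r\|r(x)\|_1$.

**Lemma 5.** *We have $\|x-x(a^*)\|^2\le C\,\mathcal R(x)$ for all $x$, where $C$ depends only on $\Delta$ and $\kappa$.*

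*Proof.* Let $x_i^2$ denote the coordinatewise square, and put
$$\zeta_i=\big|\|x_i\|^2-1\big|+\|x_i^2-x_i\|.$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. For maps of the second kind, four-wise independence then gives $\mathbb E_\chi|r_i(x)|\ge\|x_i^2-x_i\|/\sqrt3$. Hence $\sum_i\zeta_i\le3\mathcal R(x)$.

We claim that each block has a standard basis vector $o_i$ with
$$\|x_i-o_i\|^2\le42\zeta_i,\qquad\|x_i^2-o_i\|_1\le42\zeta_i.\tag{7}$$
If $\zeta_i>1/10$, any basis vector works, because both left sides are at most $2\|x_i\|^2+2\le4+2\zeta_i$.

Suppose instead that $\zeta_i\le1/10$. For real $z$, we have $|z^2-z|\ge\frac12\operatorname{dist}(z,\{0,1\})$. So some zero-one vector $o_i$ satisfies $\|x_i-o_i\|\le2\zeta_i$. Its norm is within $3\zeta_i\le0.3$ of one, so it is a basis vector. The inequality $\|x_i^2-o_i\|_1\le\|x_i-o_i\|\,\|x_i+o_i\|$ completes the proof of (7).

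Let $a\in\mathcal A$ satisfy $x(a)=(o_i)_i$. By (7), $\|x-x(a)\|^2\le126\,\mathcal R(x)$ and $\|\bar a(x)-a\|_1\le126B\,\mathcal R(x)$. Using (6),
$$c_\kappa B\,d(a,a^*)\le\|P\bar a(x)-y'\|_1+\Delta\|\bar a(x)-a\|_1\le131\Delta B\,\mathcal R(x).$$
Finally, $\|x-x(a^*)\|^2\le2\|x-x(a)\|^2+4d(a,a^*)$. ∎

Let $\omega\le p^{-1/2}$ be a power of two. For each $s\in\mathcal S$ and each residual map $r$, take the two polynomials
$$f(b)=\pm\frac{\omega^2}{30}\,s^\top r(b/\omega).$$
The quadratic part is diagonal, with entries at most $1/6$ in absolute value. The linear coefficient has norm at most $\omega\sqrt p/30$. Since $\|y'\|_\infty\le5$, the constant term is at most $\omega^2D/6$ in absolute value. So each matrix has norm at most $1/4$.

Lemma 2 now gives Gaussian environments with causal model $\beta^*=\omega x(a^*)$. Their rational covariance matrices are computed without knowing $a^*$. Their number is $m\le2^{O(B+D/\ell)}D^2$. Lemmas 4 and 5 give
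$$V(b)\ge c_1\ell^{-1/2}\|b-\beta^*\|^2,\tag{8}$$
where $c_1$ depends only on $\Delta$ and $\kappa$. The mass map with the all-ones vector gives an environment with $\Sigma_e-\bar\Sigma=I/30$, and
$$V(b)\ge\tfrac1{30}\big|\|b\|^2-\|\beta^*\|^2\big|.\tag{9}$$

### B.5 Completing the Reduction

Fix $\kappa=\min\{\theta,\delta/2\}$. One *trial* runs the procedures of Lemmas 3 and 4, builds the environments, and calls the supposed learner, stopping it at its time bound. Malformed instances are discarded. The trial rounds $\hat b/\omega$ to a zero-one vector. It accepts if this vector equals $x(a)$ for some $a$ with $\|Pa-y\|_1\le\theta N$.

No trial accepts in the No case. Suppose that the learner has accuracy $\omega/3$ on the instances above. Then rounding recovers $x(a^*)$, so in the Yes case a trial accepts with probability at least $2^{-\kappa N}/3$. Thus $O(2^{\kappa N})$ trials decide the problem. It remains to make one trial run in time $2^{\delta N/4+o(N)}$.

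**Part (a).** For $\lambda\le c_1$, set $\ell=\lfloor(c_1/\lambda)^2\rfloor$ and, before padding, $B=\lceil\sqrt{N/\ell}\,\rceil$. For large $N$, we have $B\ge B_0$ and $\ell\le D$. By (8), Condition 1 holds. Take $\omega\ge1/(2\sqrt p)$, so that $1/p\le\omega/3$ for large $N$.

Both $\log p$ and $\log m$ are $O(B)$. Hence $\mathrm{poly}(p,m)=2^{o(N)}$, and
$$\lambda^{-2}\log m\log p\le C\ell B^2\le C'N,$$
with $C'$ independent of $\lambda$. A sufficiently small $c$ contradicts Gap-ETH.

**Part (b).** Set $B=B_0$ and $\ell=D$. Then $p=O(N)$ and $m=O(N^2)$. Choose $\omega$ so that $(4\omega\sqrt D)^\nu\le D^{-1/2}$, with $1/\omega$ polynomial in $N$. Let $u=b-\beta^*$, and recall that $\|\beta^*\|=\omega\sqrt D$.

If $\|u\|\le4\|\beta^*\|$, then (8) gives $V(b)\ge c_1\|u\|^{2+\nu}$. Otherwise $\|b\|\ge\frac34\|u\|$, and (9) gives $V(b)\ge\|u\|^2/60$. So the weakened growth condition holds for every $\lambda\le\min\{c_1,1/60\}$.

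At accuracy $\epsilon=\omega/3$, a trial takes time $\mathrm{poly}(N)\,2^{cp}$. Again, a sufficiently small $c$ contradicts Gap-ETH. ∎
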